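\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cK}{{\cal K}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Does Learning Need Identically Distributed Samples?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample complexities are usually established for identically distributed data, while training sets are usually pooled from many different domains. Recent studies have shown that this mismatch can make distribution testing quadratically more expensive. For risk minimization in general, its price has been unknown, and the available reduction multiplies the sample size by $1/\epsilon$ at accuracy $\epsilon$. In this work, we determine the worst-case price for bounded losses on countable spaces, given $N$ samples from each of $E$ arbitrary domains and with their average as the target. In Vapnik's general setting of learning, where the learner competes with its own hypothesis class, the minimax excess risk is within an absolute constant factor of that for $EN$ i.i.d.\ samples, plus $O(1/EN)$ on infinite spaces. This holds even for $N=1$ and requires no uniform convergence, convexity, or stability. When the benchmark class is smaller than the hypothesis class, the sample size must grow in the worst case by a factor of order $\epsilon^{-1/N}$ for realizable learning and $\epsilon^{-1}$ for agnostic learning, and both factors are attained. The main tool is a coupling, based on the D'Hondt apportionment rule, that limits how much any accurate proper learner can overfit.
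\end{abstract}

\section{Introduction}
\label{sec1}

The general setting of learning~\citep{vapnik} asks for a hypothesis of nearly minimal expected loss, and it covers classification, regression, clustering, and stochastic optimization. Its rates are stated for independent and identically distributed (i.i.d.) data. When a rate is proved by uniform convergence, the proof often survives if the data are independent but non-identically distributed (i.n.d.). However, a problem can be learnable without uniform convergence~\citep{ssss}, and arguments based on leaving one sample out or on online-to-batch conversion use the common distribution in an essential way. It is therefore unclear whether identical distributions are a convenience of the proofs or a statistical resource.

Several recent works consider $E$ domains with $N$ samples each. \citet{garg} show that the average of the domains, on an alphabet of size $k$, can be learned at the i.i.d.\ rate with $N=1$. They also show that testing its uniformity with $N=1$ takes $\Omega(k)$ samples instead of $O(\sqrt k)$, and they propose mapping the sample complexities of other testing and estimation problems in this model. \citet{zheng} studies VC classes under a margin condition and proposes criteria of the form
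\begin{align}
\label{law}
N\ge \chi_\epsilon E^{-1}+\mu_\epsilon ,
\end{align}
an inverse linear law with an intercept that no number of domains removes. For an arbitrary learning problem, the best guarantee we know for small $N$ comes from the subsampling argument of \citet{ssss}. It costs a factor $1/\epsilon$ in sample size, so it turns a rate $n^{-1/2}$ into $n^{-1/3}$ and a rate $n^{-1}$ into $n^{-1/2}$. To our knowledge, it has remained open whether any such loss is necessary.

We settle this question. From \citet{zheng} we take the form of criterion~\eqref{law}, with its intercept. We apply this form to a different comparison, namely with the best possible i.i.d.\ learner for the same problem. Whether an intercept exists turns out to depend on the benchmark.

The contributions are the following.
\begin{itemize}
\item We prove that, in the general setting of learning, identical distributions are worth at most a constant factor in minimax excess risk (Theorem~\ref{theo4}). One sample per domain is enough, and there is no intercept. The proof converts every proper i.i.d.\ learner into a leave-one-out learner for arbitrary fixed data, losing only a factor of $16$ (Theorem~\ref{theo3}).
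\item We determine the worst-case price when the benchmark class may be smaller than the hypothesis class (Theorems~\ref{theo1} and~\ref{theo2}). In the realizable case it is of order $\epsilon^{-1/N}$, and law~\eqref{law} holds with an irreducible intercept of order $\ln(1/\epsilon)$. In the agnostic case it is of order $1/\epsilon$ for every fixed $N$.
\end{itemize}

\section{Theoretical Results}
\label{sec2}

\subsection{Preliminaries}
\label{sec2.1}

A \emph{problem} consists of a countable example space $\cZ$, a hypothesis class $\cH$, a nonempty benchmark class $\cC\subseteq\cH$, and a loss $\gamma:\cH\times\cZ\to[0,M]$, measurable in its first argument. We call it \emph{proper} if $\cC=\cH$. This is the general setting of \citet{vapnik} and \citet{ssss}. A learner maps samples to a possibly random element of $\cH$.

For a distribution $P$ on $\cZ$ and a bounded function $f$, write $\ip fP=\sum_zP(z)f(z)$, and define
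\begin{align}
L(h,P)=\ip{\gamma(h,\cdot)}{P},\qquad \Phi(P)=\inf_{c\in\cC}L(c,P).\nonumber
\end{align}
The functional $\Phi$ is concave, being an infimum of linear functionals. The excess risk of $h$ is $L(h,P)-\Phi(P)$.

In the i.n.d.\ model there are arbitrary unknown distributions $P_1,\ldots,P_E$. The training set $D$ contains $N$ samples from each of them, and all $n=EN$ samples are independent. The target is $\bar P=E^{-1}\sum_iP_i$, and $\hat P$ denotes the empirical distribution of $D$. We compare the two minimax excess risks
\begin{align}
r(m)&=\inf_A\sup_P\ \Ex_{S\sim P^m}\big[L(A(S),P)-\Phi(P)\big],\nonumber\\
R(E,N)&=\inf_A\sup_{P_1,\ldots,P_E}\ \Ex_D\big[L(A(D),\bar P)-\Phi(\bar P)\big].\nonumber
\end{align}
A distribution $P$ is \emph{realizable} if $L(c,P)=0$ for some $c\in\cC$. We write $r_0(m)$ and $R_0(E,N)$ when the suprema are restricted to realizable $P$ and $\bar P$. Taking identical domains shows that $R(E,N)\ge r(EN)$ and $R_0(E,N)\ge r_0(EN)$. Finally, $m(\epsilon)$ and $m_0(\epsilon)$ denote the least $m\ge1$ with $r(m)\le\epsilon$ and $r_0(m)\le\epsilon$, respectively.

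\subsection{Bounds}
\label{sec2.2}

We begin with what plain subsampling gives for an arbitrary pair $\cC\subseteq\cH$.

\begin{theorem}
\label{theo1}
Let $1\le m\le EN$ and $\rho=m/(EN)$. Every problem satisfies
\begin{align}
R(E,N)&\le r(m)+M\rho,\label{up1}\\
R_0(E,N)&\le\min\big\{N r_0(m)+M\rho^N,\ 2r_0(m)+M(4\rho)^{N/2}\big\}.\label{up2}
\end{align}
\end{theorem}

\begin{proof}
Let $A$ be an $m$-sample i.i.d.\ learner with worst-case expected excess risk at most $\epsilon$. Draw $m$ positions of $D$ uniformly with replacement, and let $h$ be the output of $A$ on those samples. Given $D$, they are i.i.d.\ from $\hat P$, so
\begin{align}
\Ex L(h,\hat P)\le\Ex\Phi(\hat P)+\epsilon\le\Phi(\bar P)+\epsilon.\nonumber
\end{align}
Given the positions, an undrawn sample of domain $i$ is independent of $h$, and its expected loss is the expectation of $L(h,P_i)$. At most $m$ positions are drawn. Hence $\Ex L(h,\bar P)\le\Ex L(h,\hat P)+M\rho$, which proves \eqref{up1}.

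If $\bar P$ is realizable, then so is $\hat P$, and $A$ needs its guarantee only on realizable distributions. Let $U_i$ count the undrawn positions of domain $i$. Since losses are nonnegative, the same independence gives $\Ex\sum_iU_iL(h,P_i)\le EN\epsilon$. By a union bound, any $t$ specified positions are all drawn with probability at most $\rho^t$. Thus, for $1\le j\le N$,
\begin{align}
\Ex L(h,\bar P)\le\frac Nj\epsilon+M\Pr\{U_1<j\}\le\frac Nj\epsilon+M\binom N{j-1}\rho^{N-j+1}.\nonumber
\end{align}
The choices $j=1$ and $j=\lceil N/2\rceil$ give \eqref{up2}.
\end{proof}

\noindent\textbf{Remarks}. (a) Bound~\eqref{up1} is the argument of \citet{ssss}, applied to i.n.d.\ data. It is the baseline, and we do not claim it as new. (b) In bound~\eqref{up2}, the last terms count the domains whose own samples have been used up in training. They decrease exponentially in $N$.

The next theorem shows that the powers of $\rho$ cannot be improved by any learner.

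\begin{theorem}[Lower Bound]
\label{theo2}
Fix $N\ge1$, $\rho\in(0,1]$, and $q\in(0,1/2]$, and put $\theta=q\rho$. For all sufficiently large $E$, with $m=\lfloor\rho EN\rfloor$, there are two problems with finite $\cZ$ and $\cH$ and with $M=1$ that satisfy, respectively,
\begin{align}
&\text{(i)}\quad r(m)\le3q\theta\quad\text{and}\quad R(E,N)\ge\theta/2,\nonumber\\
&\text{(ii)}\quad r_0(m)\le3q\theta^N\quad\text{and}\quad R_0(E,N)\ge\theta^N/3.\nonumber
\end{align}
\end{theorem}

\begin{proof}
\emph{Construction.} We hide a table of labels with the secret sharing scheme of \citet{shamir}. Take an integer $T\ge4N/\theta$, put $\ell=m+m^{N+1}ET$, and take a label set $\cY$ whose size is a power of two and at least $4\ell/\theta$. Identify the set of tables $s:[E]\times[T]\to\cY$ with a finite field $\mathbb F$, and $[T]$ with a set of nonzero elements of $\mathbb F$. An example is $z=(j,t,v,y)\in[E]\times[T]\times\mathbb F\times\cY$, and $j$ is called its group.

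A benchmark $c\in\cC$ consists of a table $s$ and polynomials $f_1,\ldots,f_E$ over $\mathbb F$ of degree at most $N$ with $f_j(0)=s$. The example $z$ is \emph{valid} for $c$ if $v=f_j(t)$ and $y=s(j,t)$. The remaining hypotheses are the pairs $(J,\Lambda)$ with $J\subseteq[E]$, $|J|=G$, $\Lambda\subseteq\cY$, and $|\Lambda|\le\ell$. The losses are
\begin{align}
\gamma(c,z)=1-\alpha\one\{z\text{ is valid for }c\},\qquad\gamma((J,\Lambda),z)=\one\{j\in J,\ y\notin\Lambda\}.\nonumber
\end{align}
For (i), set $\alpha=\theta$ and $G=E$. For (ii), set $\alpha=1$ and $G=\lfloor\theta^NE/2\rfloor$.

\emph{The i.n.d.\ risk.} Draw $c$ uniformly from $\cC$, and let $P_j$ be uniform on the $T$ valid examples of group $j$. Then $\Phi(\bar P)=1-\alpha$. The loss of a benchmark is pointwise at least that of any pair $(J,\Lambda)$ whose list $\Lambda$ contains the entries of its table. We may therefore assume that the learner outputs a pair.

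Given $s$, the values of the polynomials at no more than $N$ nonzero points per group are independent and uniform. They reveal nothing about $s$, so each unobserved entry $s(j,t)$ is uniform given $D$. The expected risk is thus at least
\begin{align}
\frac GE\Big(1-\frac NT\Big)\Big(1-\frac\ell{|\cY|}\Big)\ge\frac GE\Big(1-\frac\theta2\Big).\nonumber
\end{align}
Subtracting $1-\alpha$ gives both lower bounds for large $E$.

\emph{The i.i.d.\ list.} In both problems, the i.i.d.\ learner puts every observed label into $\Lambda$. In addition, for every $N+1$ samples with the same group and distinct values of $t$, it interpolates their pairs $(t,v)$ by a polynomial of degree at most $N$, evaluates it at $0$, and adds all entries of the resulting table. Then $|\Lambda|\le\ell$. If some group contains $N+1$ distinct samples that are valid for $c$, then $\Lambda$ contains the label of every example valid for $c$. We say that $c$ is \emph{recovered} in this event.

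\emph{The i.i.d.\ risk in (i).} Let $P$ be arbitrary, let $c$ be a best benchmark, and let $w$ be the mass of its valid examples. The excess risk of $([E],\Lambda)$ is $\theta w-P\{y\in\Lambda\}$. This is at most $2q\theta$ if $w\le2q$, so assume $w>2q$. Call the $N$ most probable valid examples of each group heavy, and let $w_1$ be their total mass.

If $w_1<w/2$, the other valid examples have mass greater than $q$. By Lemma~\ref{lemcrowd}, for large $E$, $c$ is recovered with probability at least $1/2$. The expected excess risk is then at most $\theta w-w/2\le0$.

If $w_1\ge w/2$, we use $1-(1-p)^m\ge mp/(1+mp)$ and the Cauchy--Schwarz inequality over the $EN$ heavy examples:
\begin{align}
\Ex P\{y\in\Lambda\}\ge\sum_{z\text{ heavy}}\frac{mP(z)^2}{1+mP(z)}\ge\frac{mw_1^2}{EN+mw_1}\ge\frac m{EN}\cdot\frac{w^2}8.\nonumber
\end{align}
Maximizing over $w$, the expected excess risk is at most $2\theta^2EN/m$. This tends to $2q\theta$ as $E\to\infty$.

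\emph{The i.i.d.\ risk in (ii).} Now $P$ is supported on the examples valid for some $c$. Split the sample into $N+1$ batches of size $b=\lfloor m/(N+1)\rfloor\ge\rho E/2-2$. Put $J_0=[E]$. For $0\le l\le N$, let $J_{l+1}$ consist of the groups of $J_l$ in which batch $l+1$ has an example absent from all earlier batches. If $J_{N+1}\ne\emptyset$, then $c$ is recovered and every choice of $J$ has zero risk.

Otherwise, let $l$ be the first index with $|J_{l+1}|<\theta|J_l|$. Then $|J_l|\ge\theta^NE$ and $|J_l\setminus J_{l+1}|\ge|J_l|/2\ge G$. The learner takes $J$ to be a uniform $G$-subset of $J_l\setminus J_{l+1}$. For each $i$, let $\mu_i$ be the mass of the examples that lie in groups of $J_i\setminus J_{i+1}$ and are absent from the first $i$ batches. Averaged over $J$, the risk is at most
\begin{align}
\frac{G\mu_l}{|J_l\setminus J_{l+1}|}\le\frac{2G\theta}b+\sum_{i=0}^N\Big(\mu_i-\frac{|J_{i+1}|}b\Big)_+.\nonumber
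\end{align}
Apply Lemma~\ref{lemmiss}, conditionally on the first $i$ batches, to the unobserved parts of the groups in $J_i$. Each summand has expectation at most $2/\sqrt b$. The expected risk is therefore at most $2q\theta^N+o(1)$ as $E\to\infty$, uniformly in $P$.
\end{proof}

\noindent\textbf{Remarks}. (a) The i.i.d.\ learner benefits from accidents: among many groups, a few receive $N+1$ samples. A design with exactly $N$ samples per domain excludes them. (b) The number of domains has to be large. If we draw $m$ domain indices uniformly, then no index appears more than $N$ times with probability at least $1-E(e\rho)^{N+1}$, and on that event $D$ supplies an i.i.d.\ sample from $\bar P$. \citet{garg} make the corresponding observation for Poisson sample sizes.

We now turn these bounds into criteria for $N$. Let $M=1$ and $0<\epsilon<1$. By Theorem~\ref{theo1},
\begin{align}
N\ge\epsilon^{-1}m(\epsilon)E^{-1}&\quad\Longrightarrow\quad R(E,N)\le2\epsilon,\label{crit1}\\
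N\ge\epsilon^{-1/N}m_0(\epsilon)E^{-1}&\quad\Longrightarrow\quad R_0(E,N)\le(N+1)\epsilon,\label{crit2}\\
N\ge16m_0(\epsilon)E^{-1}+\log_2(1/\epsilon)&\quad\Longrightarrow\quad R_0(E,N)\le3\epsilon.\label{crit3}
\end{align}
Conversely, fix any tolerance $K\ge1$ and set $q=1/(10K)$ in Theorem~\ref{theo2}. Choose $\rho$ so that the i.i.d.\ bound equals $\epsilon$. This gives $\rho\le34K^2\epsilon$ in (i) and $\rho\le34K^2\epsilon^{1/N}$ in (ii). Whenever the respective quantity is at most $1$, we obtain, for all large $E$, problems with
\begin{align}
EN\ge\frac{\epsilon^{-1}}{34K^2}\,m(\epsilon)\ \text{ and }\ R(E,N)>K\epsilon,\qquad
EN\ge\frac{\epsilon^{-1/N}}{34K^2}\,m_0(\epsilon)\ \text{ and }\ R_0(E,N)>K\epsilon.\nonumber
\end{align}
Thus the factors in \eqref{crit1} and \eqref{crit2} have the optimal order. Moreover, if $EN\ge Cm_0(\epsilon)$ guarantees $R_0(E,N)\le K\epsilon$ for all problems, where $C\ge1$, then $N\ge\ln(1/\epsilon)/\ln(34K^2C)$. \textbf{The logarithmic intercept in \eqref{crit3} is therefore irreducible.}

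\subsection{Tighter Bounds}
\label{sec2.3}

In both hard problems, the i.i.d.\ learner relies on hypotheses that it need not compete with. We now assume $\cC=\cH$ and show that the price disappears.

Let $A$ be an $m$-sample learner. We define a $k$-sample learner $A_k$ as follows. Given $z_1,\ldots,z_k$, it draws $\nu$ uniformly from the vectors of $k$ nonnegative integers with sum $m$. It then runs $A$ on a uniformly shuffled list containing $\nu_i$ copies of each $z_i$. This is P\'olya urn resampling, as used in the Bayesian bootstrap~\citep{rubin,lo}. Note that $A_k$ is symmetric in its inputs.

\begin{theorem}[Leave-One-Out Bound]
\label{theo3}
Assume $\cC=\cH$ and $m,k\ge1$. Suppose that $A$ has expected excess risk at most $\epsilon$ on $m$ i.i.d.\ samples from every distribution. Then, for all $z_1,\ldots,z_{k+1}\in\cZ$,
\begin{align}
\label{loo}
\frac1{k+1}\sum_{i=1}^{k+1}\Ex\,\gamma(A_k(z_{-i}),z_i)\le\inf_{h\in\cH}\frac1{k+1}\sum_{i=1}^{k+1}\gamma(h,z_i)+\kappa(m,k)\,\epsilon .
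\end{align}
Here, $z_{-i}$ omits the $i$-th example, and
\begin{align}
\kappa(m,k)=\frac{2(2m+2k+3)(m+k)}{k(k+1)},\qquad\text{so that }\kappa(m,m)<16.\nonumber
\end{align}
\end{theorem}

\begin{proof}
Put $d=k+1$ and $u=(1/d,\ldots,1/d)$. For $w\in{\mathbb R}_{\ge0}^d$, let $\phi(w)=\inf_h\sum_iw_i\gamma(h,z_i)$, which is concave and positively homogeneous. Subtracting a constant from the loss changes neither the assumption nor the claim, so we may assume $\phi(u)=0$.

Let $\nu$ be uniform on the vectors of $d$ nonnegative integers with sum $m$. Let $g=g(\nu)\in{\mathbb R}^d$ list the expected losses at $z_1,\ldots,z_d$ of $A$, run on the shuffled list with multiplicities $\nu$. Since the output of $A$ lies in $\cH$,
\begin{align}
\label{proper}
\ip gw\ge\phi(w)\quad\text{for all }\nu\text{ and all }w\in{\mathbb R}_{\ge0}^d.
\end{align}
Let $W_1,\ldots,W_d$ be independent standard exponential variables. The vector $Q=W/\sum_iW_i$ is uniform on the simplex and independent of $\sum_iW_i$. Hence
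\begin{align}
V:=\Ex\phi(Q)=\Ex\phi(W/d)\le\phi(u)=0.\nonumber
\end{align}
We couple $\nu$ with these weights in three ways.

First, draw $m$ indices i.i.d.\ from $Q$ and let $\nu$ be their counts. By the Dirichlet integral, $\nu$ is uniform and $\Ex[Q\mid\nu]=\pi$, where $\pi_i=(\nu_i+1)/(m+d)$. Given $\nu$ and $Q$, the order of the indices is uniform. The guarantee of $A$ for the distribution $\sum_iQ_i\delta_{z_i}$ therefore yields
\begin{align}
\label{true}
\Ex\ip g\pi\le V+\epsilon.
\end{align}

Next, for \emph{any} coupling of $\nu$ and $W$, Inequality~\eqref{proper} gives $\Ex\ip g{\Ex[W/d\mid\nu]}\ge V$. Let $\lambda=d/(2m+d+1)$ and $U=\{i:\nu_i=0\}$. The two couplings of Lemma~\ref{lemcouple} give
\begin{align}
(1+\lambda)\Ex\ip g\pi-\lambda\Ex\ip gu&\ge V,\label{fake1}\\
\Ex\Big[\Big(1+\frac{|U|}d\Big)\ip gu\Big]-\frac1d\Ex\sum_{i\in U}g_i&\ge V.\label{fake2}
\end{align}
From \eqref{true} and \eqref{fake1}, we obtain $\Ex\ip gu\le V+(1+1/\lambda)\epsilon$. Also $\ip gu\ge0$ by \eqref{proper}. Therefore \eqref{fake2} and $V\le0$ imply
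\begin{align}
\frac1d\sum_{i=1}^d\Ex\big[g_i\one\{\nu_i=0\}\big]\le2\Ex\ip gu-V\le2(1+1/\lambda)\epsilon.\nonumber
\end{align}
Finally, $\Pr\{\nu_i=0\}=k/(m+k)$, and given this event the other $k$ coordinates are uniform with sum $m$. Thus $\Ex[g_i\mid\nu_i=0]=\Ex\gamma(A_k(z_{-i}),z_i)$. Dividing by $k/(m+k)$ and using $1+1/\lambda=(2m+2k+3)/(k+1)$ gives \eqref{loo}.
\end{proof}

\noindent\textbf{Remarks}. (a) The data in \eqref{loo} are arbitrary, and $A_k$ calls $A$ only once. (b) The reason behind the proof is that a learner which overfits would do better on weights that follow its sample too closely than on the true weights. Both kinds of weights have the same law, so an accurate proper learner can gain at most $\epsilon$ in this way. (c) Take $z_1,\ldots,z_{k+1}$ i.i.d.\ from any $P$, with empirical distribution $\hat P_{k+1}$. The expectation of the left-hand side of \eqref{loo} is at least $\Phi(P)$, so
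\begin{align}
\label{bias}
\Phi(P)-\Ex\Phi(\hat P_{k+1})\le\kappa(m,k)\,\epsilon .
\end{align}
Hence the bias of the minimal empirical risk is of the order of the minimax rate, even when empirical risk minimizers fail to learn.

Theorem~\ref{theo3} controls a hypothesis only on domains that it was \emph{not} trained on, whereas $\bar P$ includes all domains. We close this gap by merging the hypotheses trained on different halves of the data. Inequality~\eqref{bias} bounds the cost of doing so.

\begin{theorem}[Generalization Bound]
\label{theo4}
Assume $\cC=\cH$ and $EN\ge3$. Then
\begin{align}
\label{main}
r(EN)\le R(E,N)\le100\,r(EN)+\frac M{EN+1},
\end{align}
and the last term can be omitted if $\cZ$ is finite. Moreover, for every $\epsilon>r(EN)$, some learner returns a finite mixture $\sigma$ of hypotheses such that, for all $P_1,\ldots,P_E$ and $\delta\in(0,1/3)$, with probability at least $1-3\delta$,
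\begin{align}
\label{mainhp}
\Ex_{h\sim\sigma}L(h,\bar P)-\Phi(\bar P)\le100\,\epsilon+3M\sqrt{\frac{\ln(1/\delta)}{EN}}.
\end{align}
\end{theorem}

\begin{proof}
The lower bound was noted in Section~\ref{sec2.1}. For the rest, treat each sample as its own domain, so that $X_i\sim P_i$ independently for $i\in[n]$. This does not change $\bar P$. For distributions $Q_1,\ldots,Q_n$ and $S\subseteq[n]$, write $\bar Q_S=|S|^{-1}\sum_{i\in S}Q_i$ and $\bar Q=\bar Q_{[n]}$. Write $\hat P_S$ for the empirical distribution of $X_S$.

Fix $\epsilon>r(n)\ge0$ and an $n$-sample i.i.d.\ learner $A$ with worst-case expected excess risk at most $\epsilon$. Put $k=\lfloor n/2\rfloor$, $\kappa_1=\kappa(n,k)$, and $\kappa_2=\kappa(n,n-k-1)$. For odd $n$, both constants are below $48$. For $n=4$, they are $30$ and $65$. For even $n\ge6$, they are below $36$ and $51$. In all cases, $\kappa_1+\kappa_2\le96$.

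Let $\Ex_I$ denote the average over all $k$-subsets $I$ of $[n]$. Let $g_I(z)$ be the loss of $A_k(X_I)$ at $z$, averaged over the internal randomness of $A_k$.

\emph{Step 1: held-out loss.} If $I$ is uniform and $j$ is uniform in $I^c$, then $S=I\cup\{j\}$ is a uniform $(k+1)$-subset, and $j$ is uniform in $S$. Theorem~\ref{theo3} and the concavity of $\Phi$ show that, for every training set,
\begin{align}
\label{step1}
\Ex_I\ip{g_I}{\hat P_{I^c}}\le\Ex_S\Phi(\hat P_S)+\kappa_1\epsilon\le\Phi(\hat P)+\kappa_1\epsilon.
\end{align}

\emph{Step 2: merging.} Let $\cK$ be the closed convex hull of $\{\gamma(h,\cdot):h\in\cH\}$ in $[0,M]^{\cZ}$ with the product topology. This set is compact. Each map $f\mapsto\ip fP$ is continuous on it by dominated convergence, so $\Phi(P)=\min_{f\in\cK}\ip fP$. For any $Q_1,\ldots,Q_n$, we have
\begin{align}
\Ex_I\ip{g_I}{\bar Q_{I^c}}\ge\Ex_I\Phi(\bar Q_{I^c})\ge\Phi(\bar Q)-\kappa_2\epsilon.\nonumber
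\end{align}
The first inequality uses $\cC=\cH$. The second is Lemma~\ref{lemsubset}, followed by \eqref{bias} for $n-k$ i.i.d.\ samples from $\bar Q$. Thus the function
\begin{align}
F(f;Q_1,\ldots,Q_n)=\ip f{\bar Q}-\Ex_I\ip{g_I}{\bar Q_{I^c}}\nonumber
\end{align}
satisfies $\sup_Q\min_{f\in\cK}F\le\kappa_2\epsilon$. It is affine in $f$ and in the tuple $Q=(Q_1,\ldots,Q_n)$. Let $\hat f\in\cK$ minimize $\sup_QF(f;Q)$, so that $\hat f$ depends only on the data. By Lemma~\ref{lemminimax}, $F(\hat f;Q)\le\kappa_2\epsilon$ for all tuples simultaneously. In particular, for the true domains,
\begin{align}
\label{step2}
\ip{\hat f}{\bar P}\le\Ex_I\ip{g_I}{\bar P_{I^c}}+\kappa_2\epsilon.
\end{align}

\emph{Step 3: pooled concentration.} Let $f^*\in\cK$ attain $\Phi(\bar P)$. Combining \eqref{step1}, \eqref{step2}, and $\Phi(\hat P)\le\ip{f^*}{\hat P}$ gives
\begin{align}
\ip{\hat f}{\bar P}-\Phi(\bar P)\le96\epsilon+\Delta_1+\Delta_2,\nonumber
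\end{align}
where $\Delta_1=\Ex_I\ip{g_I}{\bar P_{I^c}-\hat P_{I^c}}$ and $\Delta_2=\ip{f^*}{\hat P-\bar P}$. For fixed $I$, the function $g_I$ is independent of $X_{I^c}$. Hence both terms have mean zero. Lemma~\ref{lemhoeff}, applied conditionally on $X_I$, and Jensen's inequality over $I$ give
\begin{align}
\Ex e^{t\Delta_1}\le e^{t^2M^2/(8(n-k))},\qquad\Ex e^{t\Delta_2}\le e^{t^2M^2/(8n)}.\nonumber
\end{align}
Since $n-k\ge n/2$, the Chernoff bound yields $\Delta_1+\Delta_2\le2M\sqrt{\ln(1/\delta)/n}$ with probability at least $1-2\delta$.

\emph{Step 4: returning a mixture.} On any finite subset of $\cZ$, the function $\hat f$ is within $4\epsilon$ of the mean loss of some finite mixture $\sigma$. If $\cZ$ is finite, take this subset to be $\cZ$, and both claims follow.

Otherwise, identify $\cZ$ with $\mathbb N$ and take the subset $\{z:z\le\max_iX_i\}$. The additional risk is at most $M\tau$, where $\tau=\bar P\{z:z>\max_iX_i\}$. For every $z$, the arithmetic-geometric mean inequality gives
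\begin{align}
\Pr\{\max\nolimits_iX_i\le z\}=\prod\nolimits_iP_i\{x:x\le z\}\le\big(\bar P\{x:x\le z\}\big)^n.\nonumber
\end{align}
For $v\in(0,1)$, apply this to the largest $z$ with $\bar P\{x:x>z\}>v$, if there is one, to obtain $\Pr\{\tau>v\}\le(1-v)^n$. Hence $\Ex\tau\le1/(n+1)$. Also, with probability at least $1-\delta$, we have $\tau\le\min\{1,\ln(1/\delta)/n\}\le\sqrt{\ln(1/\delta)/n}$. This proves \eqref{mainhp}. Taking expectations and letting $\epsilon\downarrow r(n)$ proves \eqref{main}.
\end{proof}

\noindent\textbf{Remarks}. (a) The constant does not depend on $\cZ$, $\cH$, the loss, or the differences between the domains. Fast rates are preserved in expectation. (b) If $\bar g_j$ is the average of $g_I$ over the sets $I$ that omit $j$, then $\hat f$ minimizes $\sum_j\sup_z\big(f(z)-\bar g_j(z)\big)$ over $\cK$. For finite $\cZ$ and $\cH$, this is a linear program. (c) Running $A$ directly on $D$ is not enough. Take two hypotheses with constant losses $0$ and $1$, and let $A$ return the worse one only on the sequence $(1,\ldots,n)$. Its i.i.d.\ excess risk is at most $n^{-n}$, but its excess risk is $1$ when $P_i=\delta_i$.

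For a proper problem with finite $\cZ$ and $EN\ge3$, the resulting criterion is
\begin{align}
\label{crit4}
N\ge m(\epsilon)E^{-1}\quad\Longrightarrow\quad R(E,N)\le100\,\epsilon,
\end{align}
and the same condition is necessary for $R(E,N)\le\epsilon$. This is \textbf{an inverse linear law with no intercept}, and its coefficient is the i.i.d.\ sample complexity itself.

\subsection{Discussion}
\label{sec2.4}

\noindent\textbf{(1) The three regimes}. The table collects the results. The price is the worst-case factor by which $EN$ must exceed the i.i.d.\ sample complexity to reach excess risk $O(\epsilon)$, for fixed $N$.
\begin{center}
\begin{tabular}{lcc}
\hline
Setting & Price & $N$ needed for a constant price\\
\hline
Agnostic, $\cC=\cH$ & $\Theta(1)$ & $1$\\
Realizable, $\cC\subseteq\cH$ & $\Theta(\epsilon^{-1/N})$ & $\Theta(\ln(1/\epsilon))$\\
Agnostic, $\cC\subseteq\cH$ & $\Theta(\epsilon^{-1})$ & not bounded in terms of $\epsilon$\\
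\hline
\end{tabular}
\end{center}
For infinite $\cZ$, the first row also requires $EN=\Omega(1/\epsilon)$.

\noindent\textbf{(2) Unequal sample sizes}. The proof of Theorem~\ref{theo4} does not use which samples share a domain. It therefore applies to arbitrary sizes $n_1,\ldots,n_E$, with $n=\sum_in_i$ and target $\sum_i(n_i/n)P_i$. Domain labels are not needed.

\noindent\textbf{(3) Recent Works}. The lower bound of \citet{garg} for $N=1$ concerns testing, where the objective is not an expected loss. Theorem~\ref{theo4} shows that no such separation exists for proper risk minimization, and Theorem~\ref{theo2} shows that it returns under a weaker benchmark.

\citet{zheng} compares a hypothesis with a separate Bayes classifier in every domain. Our benchmark is a single hypothesis for $\bar P$, so criterion~\eqref{crit4} concerns a different quantity. Step 3 resembles that paper's use of Hoeffding's inequality on the pooled sample, and none of its other bounds is needed.

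Inequality~\eqref{loo} is an agnostic transductive guarantee. The known general reduction from transductive to PAC learning loses a factor $1/\epsilon$~\citep{asilis}. \citet{dughmi} remove this loss for binary classification and ask about other problems. Theorem~\ref{theo3} removes it for every bounded loss when the PAC learner is proper and possibly randomized. It does not address their question for improper learners.

\noindent\textbf{(4) Limitations}. The example space is countable, the loss is bounded, and learners may randomize. We make no claim about the running time of the merging step. The constant in \eqref{main} multiplies the risk, which corresponds to a constant factor in sample size for polynomial rates but to more for slower rates. The problems in Theorem~\ref{theo2} are built to be hard. They do not imply a separation for a particular improper problem such as multiclass classification, or for realizable learning with $\cC=\cH$.

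\section{Related Works}
\label{sec3}

\noindent\textbf{Theoretical Bounds}: Uniform bounds for i.n.d.\ samples are used in the study of drifting distributions~\citep{mohri} and of multitask learning~\citep{hanneke}. They depend on a complexity measure of the class. \citet{depalma} continue the study of i.n.d.\ testing begun by \citet{garg} and extend it to quantum states. The closest work to ours is that of \citet{ssss}, who characterize learnability by stability, with a polynomial loss in the rates. Their converse argument shows that learnability forces the minimal empirical risk to converge to the optimal risk. Inequality~\eqref{bias} bounds its bias with only a constant loss.

\noindent\textbf{Learning Methods}: Dirichlet reweighting and P\'olya urn resampling come from the Bayesian bootstrap~\citep{rubin,lo}, and averaging over resamples comes from bagging~\citep{breiman}. Comparing a decision rule under different couplings with the same marginals is a form of cyclical monotonicity~\citep{rochet}. The first coupling in Lemma~\ref{lemcouple} is the Jefferson--D'Hondt rule for allocating seats~\citep{balinski}. We claim none of these tools as new, only their use in the bounds above.

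\section{Conclusion}
\label{sec4}

We have determined how much the assumption of identical distributions can be worth in risk minimization with bounded losses. When a learner competes with its own class, it is worth at most a constant factor, and one sample per domain is enough. Under a smaller benchmark, it can be worth a factor $\epsilon^{-1/N}$ in the realizable case and $\epsilon^{-1}$ in the agnostic case, and no more. Two questions remain: whether the merging step can be made efficient, and which natural improper problems behave like proper ones.

\appendix

\section{}
\label{app}

This appendix contains the auxiliary results used above.

\subsection{Lemmas}

\begin{lemma}[Two Couplings]
\label{lemcouple}
Let $m\ge1$ and $d\ge2$. Let $\nu$ be uniform on the vectors of $d$ nonnegative integers with sum $m$, and let $W$ have $d$ independent standard exponential coordinates. Put $u_i=1/d$, $\pi_i=(\nu_i+1)/(m+d)$, $U=\{i:\nu_i=0\}$, and $\lambda=d/(2m+d+1)$. There are two couplings of $\nu$ and $W$ under which, respectively,
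\begin{align}
\text{(i)}\ \ \Ex[W/d\mid\nu]=(1+\lambda)\pi-\lambda u,\qquad
\text{(ii)}\ \ \Ex[W/d\mid\nu]=\Big(1+\frac{|U|}d\Big)u-\frac1d\one_U.\nonumber
\end{align}
\end{lemma}

\begin{proof}
(i) Sort the ratios $W_i/j$, for $i\in[d]$ and integers $j\ge1$, in decreasing order. Ties have probability zero. Let $\nu_i$ be the number of the $m$ largest ratios that have index $i$. Let $\tau$ be the next ratio and $J$ its index. Then
\begin{align}
W_J=\tau(\nu_J+1),\qquad W_i=\tau(\nu_i+x_i)\ \text{ with }x_i\in(0,1)\text{ for }i\ne J.\nonumber
\end{align}
For each value of $(\nu,J)$, these equations parametrize the corresponding event by $(\tau,x)\in(0,\infty)\times(0,1)^{d-1}$, up to a null set. The Jacobian is $(\nu_J+1)\tau^{d-1}$, so the joint density of $(\nu,J,\tau,x)$ is
\begin{align}
(\nu_J+1)\,\tau^{d-1}\exp\Big\{-\tau\Big(m+1+\sum\nolimits_{i\ne J}x_i\Big)\Big\}.\nonumber
\end{align}
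Hence $(\tau,x)$ is independent of $(\nu,J)$. Since $\sum_J(\nu_J+1)=m+d$ for every $\nu$, the vector $\nu$ is uniform, and $\Pr\{J=i\mid\nu\}=\pi_i$.

Let $a=\Ex\tau$, and let $\lambda_0$ be the common value of $\Ex[\tau(1-x_i)]$ over the coordinates of $x$. Given $\tau$, each coordinate has a decreasing density on $(0,1)$, so $\lambda_0\ge a/2$. We obtain
\begin{align}
\Ex[W_i\mid\nu]=a(\nu_i+1)-\lambda_0(1-\pi_i)=\big(a(m+d)+\lambda_0\big)\pi_i-\lambda_0.\nonumber
\end{align}
The sum over $i$ does not depend on $\nu$, so it equals its mean $d$. Thus $a(m+d)+\lambda_0=d(1+\lambda_0)$, which gives
\begin{align}
\Ex[W/d\mid\nu]=u+(1+\lambda_0)(\pi-u).\nonumber
\end{align}
The same identity and $a\le2\lambda_0$ give $\lambda_0\ge\lambda$. The independent coupling has conditional mean $u$. Using the coupling above with probability $(1+\lambda)/(1+\lambda_0)$, and the independent one otherwise, proves (i).

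(ii) Draw $s$ from the law of $|U|$, independently of $W$. Note that $s\le d-1$. If $s=0$, draw $\nu$ from its conditional law independently of $W$. If $s\ge1$, let $U$ index the $s$ smallest coordinates of $W$, and draw $\nu$ from its conditional law given $U$. By symmetry, $\nu$ has the correct law given $s$.

By memorylessness, the $d-s$ largest coordinates exceed the $s$-th smallest by $1$ on average. Therefore the conditional mean of a coordinate outside $U$ exceeds that of a coordinate in $U$ by some $\beta_s\ge1$. The conditional means sum to $d$, so
\begin{align}
\Ex[W_i\mid\nu]=1+\beta_s\big(s/d-\one\{i\in U\}\big).\nonumber
\end{align}
Given $s$, use this coupling with probability $1/\beta_s$ and the independent one otherwise. This proves (ii).
\end{proof}

\begin{lemma}[Random Subsets of Domains]
\label{lemsubset}
Let $S$ be a uniform $s$-subset of $[n]$, and let $\hat Q_s$ be the empirical distribution of $s$ i.i.d.\ samples from $\bar Q=n^{-1}\sum_iQ_i$. Then $\Ex\Phi(\bar Q_S)\ge\Ex\Phi(\hat Q_s)$.
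\end{lemma}

\begin{proof}
This is the comparison of sampling with and without replacement due to \citet{hoeffding}. Draw $s$ indices uniformly with replacement, and for each index $i$ draw a fresh sample from $Q_i$. These samples are i.i.d.\ from $\bar Q$. Complete the set of drawn indices, uniformly at random, to a set $S$ of size $s$. By symmetry, $S$ is uniform, and given $S$ each of its elements is drawn once on average. Hence $\Ex[\hat Q_s\mid S]=\bar Q_S$. Since $\Phi$ is an infimum of linear functionals, the claim follows.
\end{proof}

\begin{lemma}[A Crowded Group]
\label{lemcrowd}
Fix $N\ge1$ and $q>0$, and let $E\to\infty$ with $m/E$ tending to a positive constant. Let $Z_1,\ldots,Z_E$ be disjoint finite sets. Suppose that their union retains $P$-mass at least $q$ after the $N$ most probable points of each set are deleted. Then, with probability tending to $1$ uniformly over such sets and $P$, a sample of $m$ i.i.d.\ points from $P$ contains $N+1$ distinct points of some $Z_j$.
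\end{lemma}

\begin{proof}
Let $p_j$ be the mass retained by $Z_j$, and let samples arrive at the times of a unit-rate Poisson process. With probability tending to $1$, at most $m$ of them arrive by time $m/2$. Arrivals in different sets are independent. As long as at most $N$ distinct points of $Z_j$ have appeared, new ones appear at rate at least $p_j$.

Let $\psi$ be the survival function of a sum of $N+1$ independent standard exponential variables. It is decreasing and log-concave, and $\psi(x)<1$ for $x>0$. The probability that no set has $N+1$ distinct points by time $m/2$ is at most
\begin{align}
\prod\nolimits_j\psi(mp_j/2)\le\psi\big(mq/(2E)\big)^E\longrightarrow0.\nonumber
\end{align}
\end{proof}

\begin{lemma}[Missing Mass]
\label{lemmiss}
Consider finitely many disjoint sets with probabilities $p_j$, and $b$ i.i.d.\ samples. Let $\mu$ be the total probability of the sets that contain no sample, and let $H$ be the number of the other sets. Then $\Ex(\mu-H/b)_+\le2/\sqrt b$.
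\end{lemma}

\begin{proof}
This is a standard estimate in the spirit of \citet{good}. The inequality $bp(1-p)^b\le1-(1-p)^b$ gives $\Ex\mu\le\Ex H/b$. The events that two different sets are missed are nonpositively correlated, because $1-p_i-p_j\le(1-p_i)(1-p_j)$. Hence
\begin{align}
\mathrm{Var}(\mu)\le\sum\nolimits_jp_j^2(1-p_j)^b\le\frac1b,\qquad\mathrm{Var}(H/b)\le\frac{\Ex H}{b^2}\le\frac1b.\nonumber
\end{align}
The expectation in the claim is at most the sum of the two standard deviations.
\end{proof}

The last two lemmas are classical, and we quote them without proof.

\begin{lemma}[\citealp{hoeffding}]
\label{lemhoeff}
If $Y$ is the average of $s$ independent random variables with values in $[0,M]$, not necessarily identically distributed, then $\Ex e^{t(Y-\Ex Y)}\le e^{t^2M^2/(8s)}$ for every real $t$.
\end{lemma}

\begin{lemma}[\citealp{fan}]
\label{lemminimax}
Let $\cK$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let ${\cal Q}$ be a nonempty convex set. If $F:\cK\times{\cal Q}\to{\mathbb R}$ is continuous and convex in its first argument and concave in its second, then $\min_{f\in\cK}\sup_{Q\in{\cal Q}}F(f;Q)=\sup_{Q\in{\cal Q}}\min_{f\in\cK}F(f;Q)$.
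\end{lemma}

\end{document}
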